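# The Sharp Threshold for Monotonous p-value Adjustment in Clustering Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The p-value adjusted mutual information with Tsallis parameter $q$ ($\mathrm{PMI}_q$) has been reported to be monotonous for $q\ge2$ but not in the Shannon case $q=1$. We show that the true threshold is $q=1$. For every $q\ge1$, improving a clustering never lowers the $\mathrm{PMI}_q$. For every $0<q<1$, a single improvement can take it from nearly one to nearly zero. The strict increase claimed in earlier work fails for all $q$ because of ties. For $q\ge1$ we prove that it holds for large clusters away from the extreme scores, and that an arbitrarily small smoothing restores it everywhere. The smoothed measure is exactly type I unbiased, and its type II bias is $\mathcal O(N^{-1/2})$ on $N$ points with clusters of linear size. Exact type II unbiasedness is impossible for a strictly monotonous measure.

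## 1 Introduction

Clustering algorithms are often ranked by the similarity of their output to a reference. Such a ranking should not reward particular cluster sizes, and it should reward corrections that bring a candidate closer to the reference. Gösgens et al. [6] formalized these demands as constant baseline (no type I bias) and monotonicity. Romano et al. [12, 13] identified a further bias in the selection among several candidates (type II bias) and addressed it by standardization. The Standardized Mutual Information, however, is not monotonous [6].

Klede et al. [7] replaced the standard score by a permutation p-value, the $\mathrm{PMI}_q$. Their main theorem states that it is monotonous for $q\ge2$, which includes the Rand Index. They list the ordinary mutual information, $q=1$, as non-monotonous and do not treat the other $q<2$. Later work studies standardization under other random models [8] and the behavior of unadjusted scores under refinement [15]. To our knowledge, the range $q\ge2$ has not been extended.

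This work settles the question for all $q>0$. We must first distinguish strict from weak monotonicity, because the strict inequality in [7, Theorem 4.3] already fails on five points (Proposition 4.1). We then prove that the $\mathrm{PMI}_q$ is weakly monotonous if and only if $q\ge1$, and that its smoothed versions are strictly monotonous if and only if $q\ge1$ (Theorems 4.4 and 4.5). In particular, monotonicity gives no reason to prefer the p-value of the Rand Index to that of the mutual information. We also give conditions for a strict increase without smoothing (Theorem 4.6), and we characterize the cell-wise statistics whose p-values are weakly monotonous under every distribution of permutations (Theorem 4.7). Finally, we replace the claim of exact type II unbiasedness in [7], which is also false, by an explicit bound, and we give a Monte Carlo approximation that is monotonous at every sample size.

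## 2 Generalized information theoretic measures

Let $A,B$ be clusterings, that is, partitions of $\{1,\dots,N\}$. They have $k_A$ and $k_B$ clusters of sizes $a_i$ and $b_j$, and contingency table $n_{ij}=|A_i\cap B_j|$. Throughout, $q>0$ and

$$\varphi(x)=\frac{x^q-x}{q-1}\quad(q\ne1),\qquad \varphi(x)=x\log x\quad(q=1),$$

with $\varphi(0)=0$. This function is continuous and strictly convex on $[0,1]$.

**Definition 2.1** (Generalized mutual information [13]). The *Tsallis entropy* of a probability vector or table $P$ is $H_q(P)=-\sum\varphi(p)$, summed over its entries. We write $H_q(A)$, $H_q(B)$ and $H_q(A,B)$ for the entropies of $(a_i/N)$, $(b_j/N)$ and $(n_{ij}/N)$, and set

$$\mathrm{MI}_q(A,B)=H_q(A)+H_q(B)-H_q(A,B).$$

Dividing a cell into parts of mass $x$ and $y$ raises the entropy by

$$g(x,y):=\varphi(x+y)-\varphi(x)-\varphi(y)=(x+y)^q\,h\Big(\frac{x}{x+y}\Big),\tag{1}$$

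where $h(u)=-\varphi(u)-\varphi(1-u)$ and $g(0,0)=0$. The function $h$ is strictly concave and vanishes at $0$ and $1$. Hence $g\ge0$, with equality iff $xy=0$.

## 3 Adjustment for chance

For $\sigma\in S_N$, the lead of the reference $A$ over its permuted copy is

$$G_\sigma(B):=\mathrm{MI}_q(A,B)-\mathrm{MI}_q(\sigma(A),B)=H_q(\sigma(A),B)-H_q(A,B).\tag{2}$$

Let $\theta$ be the step function with values $0,\frac12,1$ on negative, zero and positive arguments.

**Definition 3.1** (p-value adjustment). A *link* is a nondecreasing function $\psi:\mathbb R\to[0,1]$ with $\psi(-x)=1-\psi(x)$, and $\psi(x)>\frac12$ for $x>0$. For uniform $\sigma\in S_N$, put

$$\mathrm{PMI}^\psi_q(A,B):=\mathbb E_\sigma[\psi(G_\sigma(B))].$$

The link $\theta$ gives the $\mathrm{PMI}_q$ of [7], which is one minus a mid-p-value in the sense of Lancaster [9]. For $0<\varepsilon\le 1$, the link

$$\psi_\varepsilon(x)=(1-\varepsilon)\theta(x)+\frac{\varepsilon}{1+e^{-x}}\tag{3}$$

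is strictly increasing and changes every score by at most $\varepsilon$.

### 3.1 Type I bias

A distribution $\mathcal B$ over clusterings is *element-symmetric* if the probability of a clustering depends only on its cluster sizes. A measure $V$ is *type I unbiased* if $\mathbb E_{B\sim\mathcal B}[V(A,B)]$ takes one value, the baseline, for all such $\mathcal B$ and all $A$ with $1<k_A<N$ [6]. Klede et al. [7] obtained this property for the link $\theta$, and smoothing preserves it.

**Proposition 3.1.** For all $q>0$ and all links, the $\mathrm{PMI}_q^\psi$ is symmetric and type I unbiased with baseline $\frac12$.

### 3.2 Type II bias

For independent draws from element-symmetric distributions $\mathcal B,\mathcal B'$, let

$$\mathrm{bias}_V(A,\mathcal B,\mathcal B'):=\mathbb E_{B\sim\mathcal B,\,B'\sim\mathcal B'}\big[\theta(V(A,B)-V(A,B'))\big]-\tfrac12 .$$

The measure is *type II unbiased* if this vanishes whenever $1<k_A<N$. Proposition 3.1 of [7] asserts that the $\mathrm{PMI}_q$ has this property. But two discrete scores with equal means need not win equally often.

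**Proposition 3.2.** For $N\ge3$, no $\mathrm{PMI}_q$ is type II unbiased. Neither is any measure that is strictly monotonous in the sense of Definition 4.2.

The following approximate statement holds instead.

**Proposition 3.3.** Let $q>0$. Let $V$ take values in $[0,1]$, be type I unbiased with baseline $\frac12$, and satisfy $|V-\mathrm{PMI}_q|\le\varepsilon$. Let $1<k_A<N$, and suppose that every clustering in the support of $\mathcal B$ has two clusters with at least $b\ge1$ points each, where $b$ is an integer. Then for every $\mathcal B'$,

$$|\mathrm{bias}_V(A,\mathcal B,\mathcal B')|\le\frac{N}{\sqrt{a_1a_2b}}+\varepsilon,$$

where $a_1,a_2$ are the two largest cluster sizes of $A$.

For evenly sized clusters the bound is $k_A\sqrt{k_B/N}+\varepsilon$. It applies to the $\mathrm{PMI}_q$ with $\varepsilon=0$, and to the $\mathrm{PMI}_q^{\psi_\varepsilon}$. Appendix A proves the three propositions.

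## 4 Monotonicity

### 4.1 Definition of monotonicity

**Definition 4.1** (Consistent improvement [6]). A *perfect split* divides a cluster of $B$ into nonempty parts $C_1,C_2$ such that no cluster of $A$ meets both. A *perfect merge* unites two clusters $C_1,C_2$ of $B$ that lie in the same cluster of $A$. An *$A$-consistent improvement* of $B$ is the result of a nonempty sequence of such steps.

**Definition 4.2** (Monotonicity). A measure $V$ is *weakly monotonous* if $V(A,B')\ge V(A,B)$ whenever $1<k_A<N$ and $B'$ is an $A$-consistent improvement of $B$. It is *strictly monotonous* if the inequality is always strict.

The strict notion is the one used in [6, 7]. The $\mathrm{PMI}_q$ does not satisfy it, even for $q\ge2$.

**Proposition 4.1.** For every $q>0$, there are perfect splits and perfect merges that leave the $\mathrm{PMI}_q$ unchanged.

*Proof of Proposition 4.1.* Let $X$ consist of a cluster $L$ of size $3n$ and a cluster of size $2n$. Obtain $Y$ by halving the second cluster. For $B\in\{X,Y\}$, Eq. (1) gives $H_q(\sigma(X),B)\ge H_q(B)=H_q(X,B)$. Equality holds iff $B$ refines $\sigma(X)$, that is, iff $\sigma(L)=L$. Therefore

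$$\mathrm{PMI}_q(X,Y)=\mathrm{PMI}_q(X,X)=1-\tfrac12\tbinom{5n}{2n}^{-1},$$

although $X$ is a perfect merge of $Y$ with respect to $X$. For $n=1$, the clustering $Y$ refines $\sigma(Y)$ iff $\sigma(L)=L$. The same argument and symmetry then give $\mathrm{PMI}_q(Y,Y)=\frac{19}{20}=\mathrm{PMI}_q(Y,X)$, although $Y$ is a perfect split of $X$ with respect to $Y$. ∎

The gap in the proof in [7] is that $G_\sigma$ can increase without changing its sign.

### 4.2 Proof of monotonicity for $q\ge1$

As in [7], we treat splits and merges separately. Let $C_1,C_2$ be the two sets involved in the step, and put $x=|C_1|/N$ and $y=|C_2|/N$. For $\sigma\in S_N$, put

$$x_i=\frac{|\sigma(A_i)\cap C_1|}{N},\qquad y_i=\frac{|\sigma(A_i)\cap C_2|}{N}.$$

**Lemma 4.2.** If $B'$ arises from $B$ by one step, then

$$G_\sigma(B')-G_\sigma(B)=\begin{cases}\sum_i g(x_i,y_i)&\text{for a perfect split,}\\[2pt] g(x,y)-\sum_i g(x_i,y_i)&\text{for a perfect merge.}\end{cases}$$

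*Proof of Lemma 4.2.* By Eq. (1), separating $C_1$ from $C_2$ raises the joint entropy with $\sigma(A)$ by $\sum_i g(x_i,y_i)$, and uniting them lowers it by the same amount. For $A$ itself, this amount is $0$ in a perfect split and $g(x,y)$ in a perfect merge. Now apply Eq. (2). ∎

Splits are thus harmless for every $q$, as observed in [7, Lemma 4.1]. The restriction $q\ge2$ in [7] comes from a second-derivative estimate for merges. We avoid it by recognizing the merge term as a mutual information. It equals $(x+y)^q$ times the $\mathrm{MI}_q$ between $\{C_1,C_2\}$ and the restriction of $\sigma(A)$ to $C_1\cup C_2$. Its sign is therefore governed by the subadditivity of $H_q$ for $q\ge1$, which is due to Daróczy [1] (see also [4]). We include a proof because we need the strict cases.

**Lemma 4.3.** Let $q\ge1$, and let $x_i,y_i\ge0$ have sums $x,y>0$. Then

$$\sum_i g(x_i,y_i)\le g(x,y).$$

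The inequality is strict if the vectors $(x_i)$ and $(y_i)$ are not proportional. For $q>1$, it is also strict if there are at least two indices and all $x_i,y_i$ are positive.

*Proof of Lemma 4.3.* Discard the indices with $x_i=y_i=0$. Set $w_i=(x_i+y_i)/(x+y)$ and $u_i=x_i/(x_i+y_i)$. By Eq. (1), $w_i^q\le w_i$, and Jensen's inequality,

$$\frac{\sum_i g(x_i,y_i)}{(x+y)^q}=\sum_i w_i^qh(u_i)\le\sum_i w_ih(u_i)\le h\Big(\sum_i w_iu_i\Big)=\frac{g(x,y)}{(x+y)^q}.$$

The second inequality is strict unless all $u_i$ agree. The first is strict if $q>1$ and $w_i,u_i\in(0,1)$ for some $i$. ∎

**Theorem 4.4.** Let $q\ge1$. The $\mathrm{PMI}_q^\psi$ is weakly monotonous for every link, and in particular so is the $\mathrm{PMI}_q$. If $\psi$ is strictly increasing, the $\mathrm{PMI}_q^\psi$ is strictly monotonous.

*Proof of Theorem 4.4.* We may assume that $B'$ arises from $B$ by one step. Lemmas 4.2 and 4.3 give

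$$G_\sigma(B')\ge G_\sigma(B)\quad\text{for every }\sigma\in S_N.\tag{4}$$

Applying $\psi$ and averaging proves the first claim. For the second, we need one $\sigma$ for which (4) is strict. Fix $u\in C_1$ and $v\in C_2$.

*Case 1: a perfect split.* Since $k_A<N$, some $\sigma(A)$ has $u$ and $v$ in a common cluster. For this cluster, $g(x_i,y_i)>0$.

*Case 2: a perfect merge.* Since $k_A>1$, some $\sigma(A)$ has $u$ and $v$ in different clusters. If $(x_i)$ and $(y_i)$ are not proportional, Lemma 4.3 is strict. Otherwise, exchange $u$ and $v$. For the cluster that contained $u$, the quantity $x_iy-y_ix$ changes from $0$ to $-(x+y)/N$. The new vectors are not proportional, so Lemma 4.3 is strict for the new permutation. ∎

### 4.3 Failure of monotonicity for $q<1$

Below the threshold, one perfect merge can move the score across almost its whole range in the wrong direction.

**Theorem 4.5.** Let $0<q<1$. There are clusterings $A^{(n)}$ with two clusters, clusterings $B^{(n)}$ with four clusters, and perfect merges $B'^{(n)}$ of $B^{(n)}$ such that

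$$\mathrm{PMI}_q(A^{(n)},B^{(n)})\to1,\qquad \mathrm{PMI}_q(A^{(n)},B'^{(n)})\to0 .$$

Moreover, there is no link for which the $\mathrm{PMI}_q^\psi$ is weakly monotonous.

*Proof of Theorem 4.5.* For a probability table $P$, let $P^\otimes$ be the product of its marginals, and put $\Gamma(P)=H_q(P^\otimes)-H_q(P)$. Consider

$$P_{t,e}=\begin{pmatrix}e&e&(1-2e)(\frac19+t)&(1-2e)(\frac29-t)\\[2pt]0&0&(1-2e)(\frac29-t)&(1-2e)(\frac49+t)\end{pmatrix}.$$

Its marginals do not depend on $t$. The table $P_{0,0}$ is a product, so $\Gamma(P_{0,0})=0$, and

$$\frac{d}{dt}\Gamma(P_{t,0})\Big|_{t=0}=-\frac{q}{1-q}\,9^{1-q}\,(1-2^{q-1})^2<0 .$$

Hence $\Gamma(P_{-\tau,0})>0>\Gamma(P_{\tau,0})$ for some $\tau\in(0,\frac19)$. By continuity, we can fix a rational $e\in(0,\frac12)$ with

$$\Gamma(P_{-\tau,e})>0>\Gamma(P_{\tau,e}).\tag{5}$$

Let $P'_{t,e}$ be the table with the first two columns merged, and let $\alpha_1,\alpha_2\in(0,1)$ be the row sums. The merge lowers $H_q(P_{t,e})$ by $g(e,e)$. It lowers $H_q(P_{t,e}^\otimes)$ by $\sum_i g(\alpha_ie,\alpha_ie)=(\alpha_1^q+\alpha_2^q)\,g(e,e)$. Since $q<1$,

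$$\Gamma(P_{t,e})-\Gamma(P'_{t,e})=(\alpha_1^q+\alpha_2^q-1)\,g(e,e)=:d>0,$$

and $d$ does not depend on $t$. By (5) and the intermediate value theorem, the set of $t\in(-\tau,\tau)$ with $0<\Gamma(P_{t,e})<d$ is open and nonempty. Choose a rational $t$ in it. The resulting tables $P,P'$ satisfy $\Gamma(P)>0>\Gamma(P')$.

Let $N$ run through the multiples of a common denominator of $P$. Choose $A^{(n)},B^{(n)}$ with contingency table $NP$, and obtain $B'^{(n)}$ by merging the first two clusters. This merge is perfect.

Under a uniform permutation, each cell count is hypergeometric with mean $a_ib_j/N$ and variance at most $N/4$. The normalized tables therefore converge in probability to $P^\otimes$ and $P'^\otimes$. It follows that

$$G_\sigma(B^{(n)})\to\Gamma(P)>0,\qquad G_\sigma(B'^{(n)})\to\Gamma(P')<0$$

in probability, which gives the two limits. For a general link, the score before the merge has lower limit at least $\psi(\Gamma(P)/2)>\frac12$. The score after it has upper limit at most $\psi(\Gamma(P')/2)<\frac12$. ∎

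### 4.4 Strictness without smoothing

The merges in Proposition 4.1 start from the largest $\mathrm{MI}_q$ that the cluster sizes allow. For large clusters, ties can occur only near such extremes.

**Theorem 4.6.** Let $q\ge1$.

(a) A perfect split strictly increases the $\mathrm{PMI}_q$ if the cluster being split contains two points from the same cluster of $A$.

(b) For every $\eta>0$ there is an $N_0=N_0(q,\eta)$ with the following property. Suppose that $N\ge N_0$, that all clusters of $A$ and $B$ have at least $\eta N$ points, and that

$$\min_\sigma\mathrm{MI}_q(\sigma(A),B)+\eta\le\mathrm{MI}_q(A,B)\le\max_\sigma\mathrm{MI}_q(\sigma(A),B)-\eta.\tag{6}$$

Then $\mathrm{PMI}_q(A,B')>\mathrm{PMI}_q(A,B)$ for every $A$-consistent improvement $B'$ of $B$.

*Proof of Theorem 4.6.* By (4), it suffices to find one $\sigma$ for which $\theta(G_\sigma)$ increases.

(a) The two points lie in the same part, say $C_1$. Let $\sigma$ exchange one of them with a point of $C_2$. Then $\sigma(B)=B$, so $G_\sigma(B)=0$. A cluster of $\sigma(A)$ meets both parts, so $G_\sigma(B')>0$ by Lemma 4.2.

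(b) Suppose there are counterexamples with $N\to\infty$. By Theorem 4.4, the first step of each improvement is already a tie, so we may assume that there is only one step. For large $N$, every cluster of $B$ has more than $1/\eta\ge k_A$ points, and (a) excludes splits. The step is thus a merge, say of the first two clusters. Also, (6) forces $k_A\ge2$.

Pass to a subsequence on which $k_A$ and $k_B$ are constant and three normalized tables converge: the observed one to $P$, a minimizer in (6) to $P^-$, and a maximizer to $P^+$. The limits share positive marginals $\alpha,\beta$, whose product we denote by $\Pi$. For a table $W=(w_{ij})$, define the continuous functions

$$F(W)=-H_q(W),\qquad D(W)=g\Big(\sum_iw_{i1},\sum_iw_{i2}\Big)-\sum_i g(w_{i1},w_{i2}).$$

With $t=F(P)$, condition (6) gives $F(P^-)<t<F(P^+)$.

We construct tables $W_0,W_1$ with positive entries and marginals $\alpha,\beta$ such that $F(W_0)<t<F(W_1)$ and

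$$D(W_s)>0\quad\text{for }W_s=(1-s)W_0+sW_1,\quad 0<s\le1 .$$

*Case 1: $q>1$.* Move $P^-$ and $P^+$ slightly towards $\Pi$ to obtain $W_0$ and $W_1$. Every $W_s$ has positive entries, so $D(W_s)>0$ by Lemma 4.3.

*Case 2: $q=1$.* Take $W_0=\Pi$. It maximizes the Shannon entropy given the marginals, so $F(W_0)\le F(P^-)<t$. Obtain $W_1$ by moving $P^+$ slightly towards $\Pi$. If its first two columns are proportional, also add a small nonzero multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to its upper left corner. The linear map $W\mapsto(\beta_2w_{i1}-\beta_1w_{i2})_i$ then vanishes at $W_0$ but not at $W_1$. So for $s>0$, the first two columns of $W_s$ are not proportional, and $D(W_s)>0$ by Lemma 4.3.

In both cases, let $s^*\in(0,1)$ be the largest $s$ with $F(W_s)=t$. Since $D(W_{s^*})>0$, a table $W=W_s$ with $s$ slightly above $s^*$ satisfies

$$0<F(W)-t<D(W).\tag{7}$$

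Now return to the finite counterexamples. Put $\lfloor Nw_{ij}\rfloor$ in the cells with $i<k_A$ and $j<k_B$, and fill in the last row and column so that the marginals are those of $A$ and $B$. After division by $N$, these integer tables converge to $W$, so their entries are eventually positive. Each is then the contingency table of $(\sigma(A),B)$ for some $\sigma$. For these permutations, Lemma 4.2 and (7) give

$$G_\sigma(B)\to t-F(W)<0,\qquad G_\sigma(B')\to t-F(W)+D(W)>0 .$$

The merge is therefore not a tie for large $N$, a contradiction. ∎

### 4.5 Other statistics and random models

Inequality (4) holds for each permutation separately. We now determine all cell-wise statistics with this property. For $f:\mathbb N_0\to\mathbb R$ with $f(0)=0$, let

$$T_f(A,B)=\sum_{ij}f(n_{ij}),\qquad g_f(x,y)=f(x+y)-f(x)-f(y).$$

**Theorem 4.7.** The following are equivalent.

1. $g_f(x_1,y_1)+g_f(x_2,y_2)\le g_f(x_1+x_2,y_1+y_2)$ for all $x_1,x_2,y_1,y_2\in\mathbb N_0$.
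2. For all $N$ and all clusterings $A,\tilde A$, the difference $T_f(A,B)-T_f(\tilde A,B)$ never decreases under $A$-consistent improvements of $B$.
3. For all $N$ and all distributions $\nu$ on $S_N$, the measure $\mathbb E_{\sigma\sim\nu}[\theta(T_f(A,B)-T_f(\sigma(A),B))]$ is weakly monotonous.

*Proof of Theorem 4.7.* Assume 1. Applying it to $(x,0)$ and $(0,y)$ gives $g_f\ge0$, and induction extends it to any number of summands. The computation of Lemma 4.2, with counts in place of masses and $\tilde A$ in place of $\sigma(A)$, shows how the difference in 2 changes. The change is $\sum_ig_f(x_i,y_i)$ for a split and $g_f(x,y)-\sum_ig_f(x_i,y_i)$ for a merge. Both are nonnegative, which proves 2. Statement 3 follows from 2 by averaging.

Now let $x_1,x_2,y_1,y_2$ violate 1. Then $x=x_1+x_2$, $y=y_1+y_2$ and $s_i=x_i+y_i$ are all positive, since otherwise equality would hold. Let $s=x+y$, and let $A$ have clusters of sizes $s,s_1,s_2$. Let $B$ consist of $A_2\cup A_3$ and a partition of $A_1$ into sets $C_1,C_2$ of sizes $x,y$. Let $B'$ be the perfect merge of $C_1$ and $C_2$.

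Choose $\sigma$ so that $\sigma(A)$ consists of $A_2\cup A_3$ and two further clusters, the $i$-th of which has $x_i$ points in $C_1$ and $y_i$ points in $C_2$. Then

$$T_f(A,B)-T_f(\sigma(A),B)=g_f(x_1,y_1)+g_f(x_2,y_2)-g_f(x,y)>0,$$

whereas $T_f(A,B')=f(s)+f(s_1)+f(s_2)=T_f(\sigma(A),B')$. For $\nu$ concentrated on $\sigma$, the measure falls from $1$ to $\frac12$, so 3 fails. ∎

For example, $f(n)=\log n!$ gives $g_f(x,y)=\log\binom{x+y}{x}$, which satisfies 1 by Vandermonde's identity. This statistic orders tables by their probability under permutation. So the p-value of the Fisher–Freeman–Halton exact test [3] never increases under a consistent improvement. Statement 2 also covers null models that redraw the reference with different cluster sizes, such as the clustering ensembles of Gates and Ahn [5].

## 5 Approximations and runtime

The Monte Carlo method of [7] samples new tables for each pair of clusterings, so its guarantees hold only up to the sampling error. By (4), it is better to fix permutations $\sigma_1,\dots,\sigma_m$ once and reuse them for all candidates:

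$$\widehat{\mathrm{PMI}}_q(A,B):=\frac1{2m}\sum_{l=1}^m\Big[\theta\big(G_{\sigma_l}(B)\big)+\theta\big(G_{\sigma_l^{-1}}(B)\big)\Big].$$

If the $\sigma_l$ are independent and uniform, this is an average of $m$ independent variables in $[0,1]$. Its mean is $\mathrm{PMI}_q(A,B)$ and its standard deviation is at most $1/(2\sqrt m)$.

To break ties, we use the numerator of the pair-counting correlation coefficient [6]. Let $\rho_A$, $\rho_B$ and $\rho_{AB}$ be the fractions of pairs of points that are clustered together in $A$, in $B$, and in both. Put $R=\rho_{AB}-\rho_A\rho_B$.

**Proposition 5.1.** Let $q\ge1$ and $0<\varepsilon<1$. For every choice of $\sigma_1,\dots,\sigma_m$, the measure

$$\widehat V_{q,\varepsilon}=(1-\varepsilon)\,\widehat{\mathrm{PMI}}_q+\varepsilon\,(\tfrac12+2R)$$

is symmetric, type I unbiased, strictly monotonous, and within $\varepsilon$ of $\widehat{\mathrm{PMI}}_q$. It takes $\mathcal O(mN)$ arithmetic operations and evaluations of $\varphi$.

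Appendix B gives the proof.

## 6 Conclusion and outlook

Table 1 collects the results. The range of monotonous p-value adjustment is exactly $q\ge1$, so it includes the Shannon mutual information. Strict monotonicity and exact type II unbiasedness cannot hold together. For every $q\ge1$, however, the $\mathrm{PMI}_q^{\psi_\varepsilon}$ with $\varepsilon=1/N$ is strictly monotonous and type I unbiased, and its type II bias on evenly sized clusters is at most $k_A\sqrt{k_B/N}+1/N$.

**Table 1:** Properties of the p-value adjusted measures.

| | $\mathrm{PMI}_q$, $q<1$ | $\mathrm{PMI}_q$, $q\ge1$ | $\mathrm{PMI}_q^{\psi_\varepsilon}$, $q\ge1$ | $\widehat V_{q,\varepsilon}$, $q\ge1$ |
|---|---|---|---|---|
| Weakly monotonous | no | yes | yes | yes |
| Strictly monotonous | no | in the cases of Theorem 4.6 | yes | yes |
| Type I unbiased | yes | yes | yes | yes |
| Bound on type II bias | Proposition 3.3 | Proposition 3.3 | Proposition 3.3 | not analyzed |

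We have not described all ties of the unsmoothed $\mathrm{PMI}_q$, and the constant $N_0$ in Theorem 4.6 is not explicit. We also do not know the optimal dependence of the type II bias on $N$ and the numbers of clusters. Sharper anti-concentration estimates for permutation statistics, in the spirit of [10, 11], may help with the last question.

## Appendix

### A Type I and type II bias

*Proof of Proposition 3.1.* We use only that $\sigma$ and $\sigma^{-1}$ have the same distribution. Symmetry follows from $\mathrm{MI}_q(\sigma(A),B)=\mathrm{MI}_q(\sigma^{-1}(B),A)$. For the baseline, note that

$$G_\sigma(\sigma(B))=\mathrm{MI}_q(\sigma^{-1}(A),B)-\mathrm{MI}_q(A,B)=-G_{\sigma^{-1}}(B).$$

Under an element-symmetric distribution, $\sigma(B)$ and $B$ have the same law. So for each fixed $\sigma$,

$$\mathbb E_B[\psi(G_\sigma(B))]+\mathbb E_B[\psi(G_{\sigma^{-1}}(B))]=1 .$$

Averaging over $\sigma$ gives the baseline $\frac12$. ∎

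*Proof of Proposition 3.2.* There are $M=\binom N2\ge3$ clusterings that consist of one pair and $N-2$ singletons. Let $\mathcal B$ be uniform on them, let $A$ be one of them, and let $\mathcal B'$ be concentrated on the clustering $O$ into singletons.

With respect to $A$, the clustering $A$ is a perfect merge of $O$, and $O$ is a perfect split of every $B\ne A$ in the support of $\mathcal B$. A strictly monotonous $V$ therefore satisfies

$$V(A,A)>V(A,O)>V(A,B).$$

So does the $\mathrm{PMI}_q$, whose three values are $1-\frac1{2M}$, $\frac12$ and $\frac{M-1}{2M}$. In both cases, the bias is $\frac1M-\frac12\ne0$. ∎

The bound on the bias rests on the fact that no single value of the statistic is likely. We prove this by reducing to independent coin flips, as in the Littlewood–Offord problem [2].

**Lemma A.1.** Let $q>0$ and $k_A\ge2$, and let the clusters $B_1,B_2$ have at least $b\ge1$ points each, where $b$ is an integer. For uniform $\sigma$,

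$$\delta:=\max_t\Pr[\mathrm{MI}_q(\sigma(A),B)=t]\le\frac{2N}{\sqrt{a_1a_2b}} .$$

*Proof of Lemma A.1.* For $N\le3$ the bound exceeds one, so let $N\ge4$. Fix $b$ disjoint pairs, each with one point in $B_1$ and one in $B_2$. Call a pair *active* if one of its points lies in $\sigma(A_1)$ and the other in $\sigma(A_2)$. Let $K$ be the number of active pairs.

After drawing $\sigma$, exchange the two points of each pair independently with probability $\frac12$. The resulting permutation is still uniform. Condition on $\sigma$ and on the coins of the inactive pairs. The table is then a fixed table plus $Z\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ in its upper left corner, where $Z\sim\mathrm{Bin}(K,\frac12)$. The $\mathrm{MI}_q$ is strictly convex in $Z$, so it takes each value at most twice. Since $\binom K{\lfloor K/2\rfloor}2^{-K}\le(K+1)^{-1/2}$,

$$\delta\le2\,\mathbb E\big[(K+1)^{-1/2}\big]\le2\sqrt{\mathbb E\big[(K+1)^{-1}\big]}.\tag{8}$$

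The first two factorial moments of $K$ are

$$\mu:=\mathbb E K=\frac{2b\,a_1a_2}{N(N-1)},\qquad \mathbb E[K(K-1)]=\frac{4b(b-1)\,a_1(a_1-1)\,a_2(a_2-1)}{N(N-1)(N-2)(N-3)} .$$

From $2b\le N$ we get $1-\frac1b\le1-\frac2N$. From $a_1+a_2\le N$ we get $(1-\frac1{a_1})(1-\frac1{a_2})\le(1-\frac2N)^2$. Hence

$$\frac{\mathbb E[K(K-1)]}{\mu^2}\le\frac{(N-2)^2(N-1)}{N^2(N-3)}\le1,$$

so $\operatorname{Var}K\le\mu$. Put $Y=K+1\ge1$ and $c=\mu+1$. Taking expectations in the identity

$$\frac1Y=\frac1c-\frac{Y-c}{c^2}+\frac{(Y-c)^2}{c^2Y}$$

gives $\mathbb E[1/Y]\le1/c+\mu/c^2\le2/\mu$. Substituting this into (8) proves the lemma. ∎

*Proof of Proposition 3.3.* By conditioning on cluster sizes, we may assume that $\mathcal B$ is uniform on the clusterings with given sizes. Then $T=\mathrm{MI}_q(A,B)$ follows exactly the permutation distribution that defines the $\mathrm{PMI}_q$. With $F(t)=\Pr[T<t]$ and $p(t)=\Pr[T=t]$, we have

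$$\mathrm{PMI}_q(A,B)=F(T)+\tfrac12p(T).$$

We use the standard coupling of a mid-p-value with a uniform variable (see [14]). If $\xi$ is independent and uniform on $[0,1]$, then $U=F(T)+\xi\,p(T)$ is uniform on $[0,1]$, and

$$|V(A,B)-U|\le r:=\delta/2+\varepsilon .$$

For every $y\in[0,1]$, it follows that

$$1-y-r\le\Pr[U>y+r]\le\mathbb E_B[\theta(V(A,B)-y)]\le\Pr[U\ge y-r]\le1-y+r .$$

Take $y=V(A,B')$, which is independent of $B$ and has mean $\frac12$. Averaging gives $|\mathrm{bias}_V|\le r$, and Lemma A.1 completes the proof. ∎

### B Monte Carlo approximation

*Proof of Proposition 5.1.* The uniform distribution on the list $\sigma_1^{\pm1},\dots,\sigma_m^{\pm1}$ is invariant under inversion. By the proof of Proposition 3.1, $\widehat{\mathrm{PMI}}_q$ is symmetric and type I unbiased with baseline $\frac12$. By (4), it is weakly monotonous.

The quantity $R$ is a covariance of two indicators, so it is symmetric and $\frac12+2R\in[0,1]$. Under an element-symmetric distribution, every pair is clustered together in $B$ with the same probability, so $\mathbb E R=0$. A perfect split lowers $\rho_B$ and preserves $\rho_{AB}$. A perfect merge raises both by the same positive amount. Since $1<k_A<N$ implies $0<\rho_A<1$, both steps strictly increase $R$. The stated properties of $\widehat V_{q,\varepsilon}$ follow.

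Finally, the nonzero cells of each of the $2m+1$ contingency tables can be listed in time $\mathcal O(N)$ by bucket sorting, and $R$ is computed from the observed table in the same time. ∎
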